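# Conditional Sequential Hardness of Gaussian Compressed Sensing and the Limits of Newton-Type Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type thresholding algorithms are known to converge linearly under the restricted isometry property (RIP), as gradient-based thresholding does. We give complexity-theoretic evidence that no substantially better global rate is possible, even for Gaussian matrices. We consider $k$-sparse signals of length $n=k^4$ whose nonzero entries lie on $T=2^{\Theta(\sqrt{\log n})}$ widely separated scales, with $m=Tk$ Gaussian measurements. Assume that detecting a planted two-valued vector in a random subspace is hard. We prove that a recovery circuit of polynomial size and depth $D$ then converts every Boolean circuit with $T$ wires into one of size $T^{O(\log T)}$ and depth $D+O(\log^2T)$. This holds even if the sensing matrix is preprocessed in polynomial time. If also some problem in P has no circuits of quasi-polynomial size and polylogarithmic depth, then no method whose iterations have polylogarithmic depth converges globally with order greater than one. Such iterations may include least-squares solves, reweighting and thresholding.

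## 1 Introduction

Compressed sensing aims to reconstruct a $k$-sparse signal $x\in\mathbb R^n$ from $m\ll n$ measurements $y=Ax$, often through the model
$$\min_u\{\|y-Au\|_2^2:\ \|u\|_0\le k\}.\tag{1}$$
Iterative hard thresholding (IHT) and its relatives recover $x$ at a linear rate when $A$ satisfies the RIP [4]. To accelerate them, Meng and Zhao [2] replaced the gradient step by
$$u^p=x^p+\lambda(A^TA+\epsilon I)^{-1}A^T(y-Ax^p).\tag{2}$$
In [1] they combined (2) with the optimal $k$-thresholding of Zhao [3]. Their experiments show a reduced number of iterations, but the rate they prove is still linear.

The usual reason to pay for a Newton step is a higher order of convergence. A quadratically convergent method gains $B$ correct bits in about $\log B$ iterations, whereas a linearly convergent one needs about $B$. Higher orders are known locally for Newton hard-thresholding pursuit [5] and nonconvex reweighted least squares [6]. The neighbourhood in which they hold, however, shrinks with the smallest nonzero entry of $x$. The global rate in [7] is linear. The iteration bounds in [8, 9, 10] can be of order $k$, and counts of this order were observed in [9] for exponentially decaying signals.

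This leaves a basic question. Must the scales of a signal be found one after another, or can a better use of linear algebra find them all in a few rounds?

The purpose of this paper is to answer this question under two complexity hypotheses. Hypothesis A says that a planted vector is hard to detect. Hypothesis B says that some polynomial-time computations cannot be parallelized.

- Under Hypothesis A, recovering $T$-scale signals from Gaussian measurements, in the parameter regime (3) below, is as hard to parallelize as an arbitrary circuit with $T$ wires. The reduction has quasi-polynomial size (Theorem 1).
- Under both hypotheses, no method with iterations of polylogarithmic depth has global order greater than one (Corollary 1).

The Gaussian matrices in question have restricted isometry constants tending to zero. The obstruction therefore applies under the conditions used in the analysis of thresholding algorithms.

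Linear programming is P-complete [11], and its approximate versions have related hardness results [12]. Those reductions use specially constructed constraint matrices. The RIP obstructs gate-by-gate constructions. Indeed, if $A$ is injective on $4k$-sparse vectors and $y_1+y_2=y_3+y_4$, then the corresponding $k$-sparse signals satisfy the same relation. The truth table of an AND gate does not.

We get around this with matrices that violate the RIP but cannot be efficiently distinguished from Gaussian matrices. A decoder for Gaussian matrices must work on them too, and in doing so it evaluates a circuit. Several ingredients come from earlier work:

- Hidden sparse near-null vectors were used in [13] to study certification of the RIP.
- Deriving average-case sequential hardness from a worst-case assumption and a hiding encoding follows the approach of [14].
- The random labels below resemble those of garbled circuits [15], and the use of monomials as variables is the linearization of [16].

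To our knowledge, no such hardness result for sparse recovery under the RIP was previously known.

Section 2 describes the class of algorithms and the encoding. Section 3 proves the main theorem. Section 4 derives bounds on iteration counts, including an unconditional bound for a smaller class of methods.

## 2 Algorithms

Write $[T]=\{1,\dots,T\}$. The vector of ones is $\mathbf e$, and $\mathbf e_J$ is the indicator vector of a set $J$. An *$m$-frame* in a subspace $W$ is a matrix whose $m$ rows are orthonormal vectors of $W$. For $z\in\{\pm1\}^T$ and $\alpha\subseteq[T]$, put $z^\alpha=\prod_{j\in\alpha}z_j$. Boolean circuits have fan-in two. The *advantage* of a test is the absolute difference between its acceptance probabilities under two distributions.

Fix an integer $C$, to be chosen in Section 3. For a large integer $\tau$, set
$$T=2^\tau,\qquad k=2^{C\tau^2},\qquad m=Tk,\qquad n=k^4,\qquad \theta=n^{-2}.\tag{3}$$
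Let $\mathcal X_T$ be the set of $k$-sparse vectors whose nonzero entries belong to $\{\theta,\theta^2,\dots,\theta^T\}$.

Data are supplied with $b=T^2$ bits after the binary point, which is much finer than $\theta^T$. We use random rounding: a number $a$ becomes $2^{-b}\lfloor2^ba+U\rfloor$, with an independent uniform $U\in[0,1]$.

**Definition 1.** A *decoder of depth $D$* is a randomized circuit of size $n^{O(1)}$ that reads the rounded matrix $A$ and prints a Boolean circuit of depth at most $D$. For every $x\in\mathcal X_T$, the printed circuit must map the rounded vector $Ax$ to the indicator of $\operatorname{supp}(x)$ with probability at least $3/4$. Here $A$ has independent $\mathcal N(0,1)$ entries, and the probability is over $A$, the rounding and the decoder's coins.

Work that depends only on $A$, such as forming the inverse in (2), is not charged to $D$.

We now encode a computation as a recovery problem. Consider a circuit with wire values $z_1,\dots,z_T\in\{\pm1\}$. The first $\ell$ wires are inputs, each later wire is a function of at most two earlier wires, and $z_T$ is the output. Set
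$$r=3\tau+1,\qquad q=2^{1-r}=T^{-3},\qquad \nu=kT^2/2,\qquad \rho=T^{-6r}.\tag{4}$$
For $r\le t\le T$, let $\mathcal I_t$ be the family of $r$-element subsets of $[T]$ with largest element $t$. Then $1\le|\mathcal I_t|\le T^r$.

**Lemma 1.** *For every $\alpha\subseteq[T]$ with $|\alpha|<r$, there are a polynomial $f_\alpha$ of degree less than $r$ and numbers $h_{\alpha,I}$, depending only on the circuit, such that on every input*
$$z^\alpha=f_\alpha(z_1,\dots,z_\ell)+\sum_{|I|=r}h_{\alpha,I}z^I.\tag{5}$$
*One has $h_{\alpha,I}=0$ unless $\max I<\max\alpha$, and $|h_{\alpha,I}|\le2^{\max\alpha-\max I}$. The coefficients of $f_\alpha$ are at most $2^{\max\alpha}$ in absolute value, where $\max\emptyset=0$.*

*Proof.* Use induction on $t=\max\alpha$. If $t\le\ell$, take $f_\alpha=z^\alpha$.

Otherwise $z_t$ is a multilinear polynomial in at most two earlier wires. The squares of its at most four coefficients sum to one, so their absolute values sum to at most two. Substituting it gives
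$$z^\alpha=\sum_\beta c_\beta z^\beta,\qquad \sum_\beta|c_\beta|\le2,\qquad |\beta|\le r,\qquad \max\beta<t.$$
Keep the terms with $|\beta|=r$ and apply the induction hypothesis to the others. Each $z^\beta$ contributes at most $2^{t-1-\max I}$ to the coefficient of $z^I$, and at most $2^{t-1}$ to each coefficient of $f_\alpha$. □

Next we define matrices with many planted null vectors. Index the coordinates of $\mathbb R^{\nu+1}$ by $0,\dots,\nu$. For a subspace $W$, let $Q$ be a uniform $m$-frame in $W$. Let $L$ be the Cholesky factor of an independent $m\times m$ Wishart matrix with $\nu$ degrees of freedom. Define $P(W)$ to be $LQ$ with column $0$ deleted. By the Bartlett decomposition [22],
$$P(\mathbf e^\perp)\ \text{has independent rows with law}\ \mathcal N\!\left(0,\ I-\frac{\mathbf e\mathbf e^T}{\nu+1}\right).\tag{6}$$

For $M\le T^r$, draw a partition $J_0,J_1,\dots,J_M$ of $\{0,\dots,\nu\}$ as follows. First put $g\in J_g$ for $0\le g\le M$, and call $g$ the *anchor* of $J_g$. Then, for $g=M,M-1,\dots,1$, let each unassigned index join $J_g$ independently with probability $\rho$. The remaining indices join $J_0$. We call
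$$P=P\big(\{\mathbf e_{J_0},\dots,\mathbf e_{J_M}\}^\perp\big)$$
an *$M$-planted matrix*. Its columns $P_i$ satisfy $\sum_{i\in J_g}P_i=0$ for $g\ge1$.

---

**Algorithm 1: Encoding of a circuit**

*Input:* a circuit with $T$ wires. Its input values are not used.

*Iteration:* for each level $t=T,T-1,\dots,r$, do the following with fresh randomness.

1. Draw an $|\mathcal I_t|$-planted matrix $P$. Name its parts $J_0$ and $J_I$ for $I\in\mathcal I_t$. Draw $G\in\mathbb R^{m\times\nu}$ with independent $\mathcal N(0,I+\mathbf e\mathbf e^T/(\nu+1))$ rows.
2. Give each $i\in J_I$ an independent uniform label $\kappa_i\in\{\pm1\}^{I\setminus\{t\}}$. Mark each $i\in J_0\setminus\{0\}$ independently with probability $q$.
3. Obtain $\widetilde P$ from $P$ by adding to the anchor column of each $J_I$ the vector
$$\Delta_I=-\frac{\sqrt2}{q}\sum_{t'>t}\theta^{t'-t}\sum_{I'\in\mathcal I_{t'}}\ \sum_{\alpha\subsetneq I'}h_{\alpha,I}\,v_{I',\alpha}.\tag{7}$$
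4. Create the columns $a_{t,i}^\pm=(G_i\pm\widetilde P_i)/\sqrt2$ for $i\in[\nu]$.
5. Define $v_{I,\alpha}\in\mathbb R^m$ by the multilinear expansion on $\{\pm1\}^I$
$$\frac1{\sqrt2}\sum_{i\in J_I}\big(G_i+z^I\widetilde P_i\big)\prod_{j\in I\setminus\{t\}}\frac{1+\kappa_{ij}z_j}{2}=\sum_{\alpha\subseteq I}v_{I,\alpha}z^\alpha.\tag{8}$$

*Output:* the matrix $A$ formed from all $a_{t,i}^\pm$, padded to $n$ columns with independent standard Gaussian columns, in uniformly random order.

---

Each input to the circuit determines wire values $z$, and hence a signal $x(z)$. Its coordinate at the column $a_{t,i}^s$ equals $\theta^t$ in the following two cases, and all other coordinates are zero:

- $i$ is marked and $s=+$;
- $i\in J_I$, the label $\kappa_i$ equals the restriction of $z$ to $I\setminus\{t\}$, and $s=z^I$.

In either case we call $i$ *active* at level $t$.

## 3 Theoretical Analysis

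We first state the hypotheses.

**Definition 2.** In the *planted vector problem* with parameters $(d,\rho)$, one receives samples $Y_i\in\mathbb R^d$. Under the null distribution they are independent standard Gaussian vectors. Under the planted distribution, a hidden uniform unit vector $w$ is drawn, and
$$Y_i=\xi_iw+(I-ww^T)g_i,\qquad \xi_i=\frac{B_i-\rho}{\sqrt{\rho(1-\rho)}}.$$
Here the $g_i$ are standard Gaussian, the $B_i$ are Bernoulli$(\rho)$, and all are independent.

**Hypothesis A.** There is $\gamma\in(0,1)$ with the following property. For every sequence $\rho(d)\in[d^{-\gamma},1/2]$, no circuit family of size $d^{O(1)}$ has advantage at least $1/2$ for infinitely many $d$, given $d^{1+\gamma}$ samples with $d^\gamma$ bits of precision.

**Hypothesis B.** Some language in P has no circuit family of quasi-polynomial size and polylogarithmic depth.

Hypothesis A is a nonuniform, finite-precision case of the conjectured hardness of non-Gaussian component analysis. Lower bounds for problems of this type are known for low-degree polynomials [17], statistical queries [18] and sums of squares [19]. The limit on precision is needed, because lattice reduction succeeds on sufficiently precise data [20].

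*Remark.* The low-degree prediction can be checked for our parameters. Let $H_a$ be the orthonormal Hermite polynomials. With $N$ samples, the degree-$j$ term of the squared low-degree norm [17] is
$$\mathbb E\langle w,w'\rangle^j\sum_{a_1+\dots+a_N=j}\ \prod_i\big(\mathbb EH_{a_i}(\xi)\big)^2,$$
where $w'$ is an independent copy of $w$. Since $\mathbb EH_1(\xi)=\mathbb EH_2(\xi)=0$, at most $2^jN^{j/3}$ summands are nonzero. Also $H_a(\xi)^2\le(4a/\rho)^a$ and $\mathbb E\langle w,w'\rangle^j\le(j/d)^{j/2}$. The term is therefore at most $\big(8j^{3/2}N^{1/3}/(\rho\sqrt d)\big)^j$. For $\gamma=1/20$, the sum over $1\le j\le d^\gamma$ tends to zero. This is evidence for Hypothesis A and is not used below.

From now on, assume Hypothesis A and take $C=\lceil120/\gamma\rceil$ and $d=\nu/4$. For large $T$,
$$\rho^{-1}\le d^{\gamma/5},\qquad d^\gamma\ge T^3,\qquad m\log(\nu+1)\le\nu,\qquad T(\nu+\nu^3)\le n,\qquad \theta\le\nu^{-7}.\tag{9}$$
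An *efficient test* is a randomized circuit, of size bounded by a fixed polynomial in $n$, that applies the linear algebra below and then acts on randomly rounded data. All statements hold for sufficiently large $T$, depending on this polynomial.

We describe the reductions in exact arithmetic, which is harmless. The random matrices being orthogonalized or factored have condition numbers at most $2^T$, except with probability $2^{-\Omega(T)}$. Working with $T^3$ bits therefore gives errors $2^{-\Omega(T^3)}$. Random roundings of $a$ and $a'$ can be coupled to differ with probability at most $2^b|a-a'|$. Thus all probabilities change by $2^{-\Omega(T)}$, which is smaller than any inverse polynomial in $n$.

### 3.1 Analysis of the planted matrices

The first lemma shows that a planted null vector stays hidden even when one element of its support is known.

**Lemma 2.** *Let $\nu/2\le N\le\nu+1$. Let $J\subseteq[N]$ contain $1$, and contain every other index independently with probability $\rho$. No efficient test has advantage $\rho$ or more between a uniform $m$-frame in $\mathbf e^\perp\subset\mathbb R^N$ and a uniform $m$-frame in $\{\mathbf e,\mathbf e_J\}^\perp$.*

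*Proof.* Suppose such a test exists for infinitely many $T$. We may assume that it accepts the second distribution more often.

Given $Y_1,\dots,Y_N\in\mathbb R^d$, let $Y$ be the matrix with these rows. Run the test on a uniform $m$-frame orthogonal to $\mathbf e$ and to the columns of $Y$. For null samples, this frame is uniform in $\mathbf e^\perp$. For planted samples, the column space of $Y$ is spanned by $\xi$ and $d-1$ independent Gaussian vectors. The frame is then uniform in $\{\mathbf e,\mathbf e_J\}^\perp$, where $J=\{i:B_i=1\}$.

Fix $Y_1$. Let $\varphi(Y_1)$ be the acceptance probability when the other rows are fresh samples from the unknown distribution. Let $\varphi_0(Y_1)$ be the acceptance probability when they are Gaussian rows that we generate ourselves. Under the null distribution, $\varphi=\varphi_0$.

By rotation invariance, $\varphi_0$ depends only on $\|Y_1\|_2^2$. Under the planted distribution with $B_1=1$, this squared norm has the law of $\chi^2_{d-1}+(1-\rho)/\rho$. The density of $\chi^2_{d-1}$ is unimodal with maximum $O(d^{-1/2})$. Hence this law is within total variation distance $O(1/(\rho\sqrt d))=o(\rho)$ of $\chi_d^2$. It follows that, for every $w$,
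$$\mathbb E\big[\varphi(Y_1)-\varphi_0(Y_1)\mid B_1=1\big]\ge3\rho/4.$$
A planted sample therefore satisfies $\varphi-\varphi_0\ge\rho/2$ with probability at least $\rho^2/4$.

Try $\lceil\rho^{-2}\log d\rceil$ candidates for $Y_1$. For each, estimate $\varphi$ and $\varphi_0$ to within $\rho/10$, using $O(\rho^{-2}\log d)$ independent batches. Report "planted" if some estimated difference exceeds $\rho/4$. By Hoeffding's inequality, the answer is correct with probability $1-o(1)$. The number of samples is $O(d\rho^{-4}\log^2d)\le d^{1+\gamma}$, contradicting Hypothesis A. □

We use two classical facts [21, 22]. Let $X$ consist of $K$ columns of a uniform $m$-frame in $\mathbb R^N$, where $m+K\le N$.

- The density of $X$ is proportional to $\det(I-XX^T)^{(N-m-K-1)/2}$ on $\{XX^T\prec I\}$.
- The variable $\det(I-XX^T)$ is distributed as a product of independent $\mathrm{Beta}\big((N-K-i+1)/2,\,K/2\big)$ variables, $1\le i\le m$.

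**Lemma 3.** *For $M\le T^r$, every efficient test has advantage at most $T^{-2}$ between an $M$-planted matrix and the Gaussian matrix (6).*

*Proof.* Put $E_g=J_0\cup\dots\cup J_g$ and
$$W_g=\{\mathbf e_{E_g},\mathbf e_{J_{g+1}},\dots,\mathbf e_{J_M}\}^\perp.$$
Then $P(W_0)$ is $M$-planted and $P(W_M)$ has law (6). We compare $P(W_{g-1})$ with $P(W_g)$.

Condition on $J_{g+1},\dots,J_M$. Write $W_g=V\oplus U$, where $V$ consists of the vectors supported on $E_g$ with sum zero, and $U$ is supported off $E_g$. Except with probability $e^{-\Omega(\rho\nu)}$, we have $K:=\dim U\le2M\rho\nu$ and $|E_g|\ge\nu/2$. Moreover,
$$W_{g-1}=(V\cap\mathbf e_{J_g}^\perp)\oplus U.$$
The set $J_g\subseteq E_g$ has the law in Lemma 2, with distinguished index $g$, except that it avoids $0,\dots,g-1$. This changes its law by at most $M\rho$ in total variation.

Suppose we are given a uniform $m$-frame $Q'$ in $V'$, where $V'$ is either $V$ or $V\cap\mathbf e_{J_g}^\perp$. Let $L'$ be the Cholesky factor of an independent Wishart matrix with $\dim V$ degrees of freedom. Let $Z$ have independent standard Gaussian rows in $U$. Apply Gram–Schmidt to the rows of $L'Q'+Z$, and call the result $Q$.

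If $V'=V$, then $L'Q'+Z$ is standard Gaussian in $W_g$, so $Q$ is a uniform frame in $W_g$.

Consider the other case, and let $X$ be the $U$-component of $Q$. Given $X$, the $V'$-component is invariant under the orthogonal group of $V'$ and has Gram matrix $I-XX^T$. These properties determine its law, and a uniform frame in $W_{g-1}$ has them too. It remains to compare the laws of $X$ when $K>0$.

The law of our $X$ does not depend on $Q'$. It is therefore the law of $K$ columns of a frame in dimension $N=\dim V+K$. The desired law has dimension $N-1$. The ratio of the densities is proportional to $\Lambda^{1/2}$, where $\Lambda=\det(I-XX^T)$.

Under the desired law, $\Lambda$ is distributed as a product of $m$ independent Beta variables $\beta_i$. Their first parameters are at least $\nu/8$ and their second parameters equal $K/2$. Thus $\mathbb E\beta_i\ge1/2$, and
$$\operatorname{Var}\sqrt{\beta_i}\le\frac{\operatorname{Var}\beta_i}{\mathbb E\beta_i}=O(K/\nu^2).$$
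The $\chi^2$-divergence between the two laws is consequently
$$\prod_{i=1}^m\frac{\mathbb E\beta_i}{(\mathbb E\sqrt{\beta_i})^2}-1=O(mK/\nu^2)=O(M\rho).$$

By Lemma 2, the advantage between $P(W_{g-1})$ and $P(W_g)$ is $O(\rho+M\rho+\sqrt{M\rho})$. Summing over $g$ gives $O(M^{3/2}\rho^{1/2})=O(T^{-3r/2})$. □

The next lemma removes the remaining correlation between the columns $a^+$ and $a^-$.

**Lemma 4.** *Let the rows of $[A^+,A^-]\in\mathbb R^{m\times2\nu}$ be independent centered Gaussian vectors. Suppose that each half has identity covariance and that the cross-covariance is $\mathbf e\mathbf e^T/(\nu+1)$. Place the columns of $A^-$ at uniformly random positions in an $m\times\nu^3$ matrix $F$, and fill the other positions with independent standard Gaussian columns. Then $[A^+,F]$ is within total variation distance $O(\nu^{-1/2})$ of a standard Gaussian matrix.*

*Proof.* Let $u$ be the normalized indicator of the chosen positions, and put $\beta=\nu/(\nu+1)$. By Mehler's formula, the likelihood ratio of one row $(a,f)$, given $u$, is
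$$\sum_{j\ge0}\beta^jH_j\big(\langle a,\mathbf e\rangle/\sqrt\nu\big)\,H_j(\langle f,u\rangle).$$
Under the standard Gaussian law, the inner product of these ratios for $u$ and $u'$ is $(1-\beta^2\langle u,u'\rangle)^{-1}$.

Let $X$ be the size of the intersection of two independent position sets. Convexity gives $-\log(1-\beta^2s)\le s\log(\nu+1)$ for $s\in[0,1]$. By (9),
$$1+\chi^2=\mathbb E(1-\beta^2X/\nu)^{-m}\le\mathbb Ee^X\le e^{(e-1)/\nu}.$$
The last step bounds the hypergeometric moment generating function by the binomial one, with $\mathbb EX=1/\nu$. □

### 3.2 Analysis of the encoding

The signal $x(z)$ depends on every wire of the circuit. Its measurements, however, can be computed directly from the inputs.

**Lemma 5.** *For every outcome of Algorithm 1 and every input to the circuit,*
$$Ax(z)=\sum_{t=r}^T\theta^t\Big(\sum_{i\ \mathrm{marked}}a_{t,i}^++\sum_{I\in\mathcal I_t}\ \sum_{\alpha\subsetneq I}f_\alpha(z_1,\dots,z_\ell)\,v_{I,\alpha}\Big).\tag{10}$$
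*Moreover, with probability $1-O(1/\nu)$, all the corrections satisfy $\|\Delta_I\|_2\le\nu^{-4}$.*

*Proof.* The product in (8) is the indicator that $\kappa_i$ agrees with $z$. Hence the indices in $J_I$ contribute $\theta^t\sum_{\alpha\subseteq I}v_{I,\alpha}z^\alpha$ to $Ax(z)$.

The terms containing $G_i$ do not involve $z_t$. In the other terms, the monomial $z^I$ arises only from the constant term $q$ of the product. Since $\sum_{i\in J_I}P_i=0$,
$$v_{I,I}=\frac q{\sqrt2}\sum_{i\in J_I}\widetilde P_i=\frac q{\sqrt2}\Delta_I.$$
Substitute (5) for every monomial of degree less than $r$. For $I\in\mathcal I_t$, the total coefficient of $z^I$ in $Ax(z)$ becomes
$$\theta^tv_{I,I}+\sum_{t'>t}\theta^{t'}\sum_{I'\in\mathcal I_{t'}}\ \sum_{\alpha\subsetneq I'}h_{\alpha,I}v_{I',\alpha}.$$
This vanishes by (7), and the remaining terms are (10).

For the second claim, $\|P\|_F^2$ is at most a $\chi^2_{m\nu}$ variable, and $\|G\|_F^2$ is at most twice such a variable. Since $m=2\nu/T$, all columns of $P$ and $G$, at all levels, have norm at most $\nu/2$ with the stated probability.

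On this event, use downward induction on $t$. If the corrections at levels $t'>t$ have norm at most one, then (8) gives $\sum_{I'\in\mathcal I_{t'}}\sum_\alpha\|v_{I',\alpha}\|_2\le\nu^2$ at each such level. By Lemma 1 and (9),
$$\|\Delta_I\|_2\le\frac{\sqrt2}{q}\,\nu^2\sum_{j\ge1}(2\theta)^j\le\nu^3\theta\le\nu^{-4}.\qquad\square$$

Define the *ideal pair* $(A,x)$ as follows. The matrix $A$ is standard Gaussian. Independently of $A$, for each $t=r,\dots,T$, the signal has an independent Binomial$(\nu,q)$ number of entries equal to $\theta^t$. The nonzero entries occupy uniformly random distinct positions. Since $Tq\nu=k/2$, we have $x\in\mathcal X_T$ with probability $1-o(1)$.

**Lemma 6.** *For every circuit and every input, an efficient test has advantage $O(1/T)$ between the pair $(A,x(z))$ from Algorithm 1 and the ideal pair.*

*Proof.* Fix the wire values $z$. For each $I$ with $z^I=-1$, exchange the names of $a_{t,i}^+$ and $a_{t,i}^-$ for all $i\in J_I$. Because the columns are finally permuted at random, this does not change the law of the output.

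The exchange negates $\Delta_I$ and the columns of $P$ indexed by $J_I$. Negating these coordinates preserves the subspace that defines $P$. So it does not change the law of $P$ given the partition. We may therefore assume that the signal uses only $+$ columns and that the corrections are $z^I\Delta_I$.

At each level, every index is active with probability $q$, independently, whichever part it lies in. Thus the active set at level $t$ is independent of that level's partition, of $P$ and $G$, and of all higher levels.

We replace the levels by ideal ones in the order $t=r,r+1,\dots,T$. When level $t$ is reached, the lower levels no longer depend on it, and the higher levels never did. Its corrections (7) are functions of the higher levels only. Condition on all other levels and on the active set at level $t$, and make three changes.

1. Replace $P$ by a matrix with law (6). The rest of the pair can be computed efficiently without knowing the partition, because the anchors are fixed indices. By Lemma 3, the acceptance probability changes by at most $T^{-2}$.
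2. Remove the corrections. The covariance in (6) has least eigenvalue $1/(\nu+1)$. By Lemma 5, the correction matrix has Frobenius norm at most $\nu^{-7/2}$, except with probability $O(1/\nu)$. The total variation cost is $O(1/\nu)$.
3. The halves $(G\pm P)/\sqrt2$ now have the law in Lemma 4. By (9), we can reserve $\nu^3-\nu$ padding columns for each level. The final permutation mixes them with the $-$ columns, and the signal vanishes on both. So we can make all columns of this level independent standard Gaussian, at cost $O(\nu^{-1/2})$.

After at most $T$ such replacements, the pair is ideal. □

We can now prove the main result.

**Theorem 1.** *Assume Hypothesis A, and take $C=\lceil120/\gamma\rceil$ in (3). Suppose that decoders of depth $D(T)$ exist. Then, for all sufficiently large $T=2^\tau$, every Boolean function computed by a circuit with $T$ wires is also computed by a circuit of size $T^{O(\log T)}$ and depth*
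$$D(T)+O(\log^2T).$$

*Proof.* Run Algorithm 1 on the given circuit, and let the decoder print its circuit for the resulting matrix $A$. Neither step uses the input values.

Fix an input. Consider the test that takes a pair $(A,x)$, runs the decoder on the rounded data $(A,Ax)$, and accepts if the printed circuit has depth at most $D(T)$ and returns $\operatorname{supp}(x)$. This test is efficient, and it accepts the ideal pair with probability at least $3/4-o(1)$. By Lemma 6, the decoder returns $\operatorname{supp}(x(z))$ with probability at least $3/4-o(1)$, uniformly over circuits and inputs.

Suppose that $i\notin J_0$ and that the column $a^s_{T,i}$ belongs to this support. By the definition of $x(z)$,
$$z_T=s\prod_j\kappa_{ij}.$$
Such a column exists except with probability at most $(1-\rho q)^{\nu/2}=o(1)$. In that case, $z_T=1$ exactly when the support meets a fixed set of columns that does not depend on the input.

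The new circuit evaluates (10), rounds the result, applies the printed circuit, and tests for this intersection. Each coordinate of (10) is a polynomial in the inputs with at most $T^r$ monomials. Its coefficients can be stored in the circuit to $O(T^3)$ bits. Evaluating it takes depth $O(r\log T)$, and the intersection test takes depth $O(\log n)$. Both are $O(\log^2T)$, and the total size is $n^{O(1)}=T^{O(\log T)}$.

This random circuit is correct on each input with probability at least $2/3$. The majority of $O(T)$ independent copies errs with probability less than $2^{-T}$. Some choice of the randomness is therefore correct on all inputs. □

The proof uses the decoder only on the ideal pair. The theorem thus also applies to decoders that succeed only on average over these random signals.

## 4 Consequences for the Number of Iterations

### 4.1 General Newton-type methods

Call an iterative method *shallow* if, after polynomial-time preprocessing of $A$, its initialization and each iteration are computed by circuits of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$. Its iterates are stored to polynomially many bits.

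Matrix products, sorting, entrywise arithmetic and the solution of linear systems [23] all have such circuits. A shallow iteration may therefore contain polylogarithmically many Newton steps (2), pursuit steps, weighted least-squares solves and hard thresholding steps. Its weights and parameters may depend on the data.

**Corollary 1.** *Assume Hypotheses A and B. In the setting (3), the following statements hold.*

(i) *There is no family of decoders of depth $(\log n)^{O(1)}$.*

(ii) *No shallow method has global order $\omega>1$. Precisely, there are no constants $\omega>1$ and $a$ such that, for all large $T$ and every $x\in\mathcal X_T$, with probability at least $3/4$,*
$$\|x^{p_0+p}-x\|_2\le n^a\big(2^{-\omega^p}+2^{-b}\big)\quad\text{for all }p\ge0,\qquad p_0=\lceil\log^an\rceil.$$

(iii) *Suppose further that, for every size bound $T^{O(\log T)}$, some functions with $T$-wire circuits need depth $T^{1-o(1)}$. Then a shallow method that reaches accuracy $\eta=\theta^T/3$ on every $x\in\mathcal X_T$, with probability at least $3/4$, needs $(\log(1/\eta))^{1-o(1)}$ iterations.*

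*Proof.* Every language in P has circuits of polynomial size, and $\log n=\Theta(\log^2T)$. So (i) follows from Theorem 1.

An iterate of accuracy $\eta$ determines the support by thresholding at $\theta^T/2$. The estimate in (ii) would give this accuracy after $p_0+O(\log T)$ iterations, contradicting (i).

For (iii), note that $R$ shallow iterations have depth $RT^{o(1)}$, whereas $\log(1/\eta)=T^{1+o(1)}$. Now apply Theorem 1. □

For the matrix $A/\sqrt m$, the restricted isometry constant satisfies $\delta_{3k}=O(\sqrt{\log n/T})$ with high probability [4]. Corollary 1 therefore covers every shallow method with a noise-robust guarantee under a condition $\delta_{3k}<\delta$, however small the constant $\delta>0$ is. IHT reaches accuracy $\eta$ here in $O(\log(1/\eta))$ iterations [4], so the exponent in (iii) is optimal.

The optimal thresholding subproblems in [1, 3] are not known to be shallow. For those algorithms, and for $\ell_1$-minimization, part (i) bounds the total depth including the inner solver. Under the two hypotheses, a polylogarithmic number of outer iterations requires an inner solver of superpolylogarithmic depth.

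### 4.2 Methods based on comparisons

For a smaller class of methods, an elementary argument needs no hypothesis. A *comparison method* knows $A$. In each round it chooses at most $N$ linear functionals, using its earlier answers, and learns their signs at $y$.

**Proposition 1.** *Let $k\le m<n$, and suppose that any $m$ columns of $A$ are linearly independent. A deterministic comparison method that identifies the support of every $k$-sparse signal needs at least*
$$\frac{k}{1+\lfloor\log N/\log(n/m)\rfloor}$$
*rounds.*

*Proof.* Build a list of distinct columns. Call a nonzero functional *open* if it vanishes on every listed column. An open functional vanishes on at most a fraction $m/n$ of the unlisted columns. By averaging, we can append a column that leaves at most this fraction of the current functionals open.

After at most $1+\lfloor\log N/\log(n/m)\rfloor$ additions, no functional of the round is open. Answer each nonzero functional with its sign on the first listed column where it does not vanish.

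Let $i_1,\dots,i_j$ be the final list. For sufficiently small $\zeta>0$, all answers are correct for $x=\sum_{s\le j}\zeta^s\mathbf e_{\{i_s\}}$. If $j<k$, they are also correct after one more term is appended. The support is then undetermined. □

Starting from zero, step (2) followed by hard thresholding, with or without pursuit, is one round with $N\le n^2$. This holds for any prescribed sequence of parameters $(\epsilon,\lambda)$. Indeed, $u^p$ is linear in $y$ once the earlier supports are known, and thresholding needs only the signs of $u_i^p\pm u_j^p$. For Gaussian $A$ with $n\ge m^2$, these algorithms therefore need $\Omega(k)$ iterations on some signal of sufficiently large dynamic range.

## 5 Conclusion

Under the planted vector hypothesis, an arbitrary circuit can be hidden in what appears to be an ordinary Gaussian sensing problem. If some polynomial-time computations resist parallelization, then shallow Newton-type methods cannot converge globally with order greater than one, however small the restricted isometry constant is.

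A large dynamic range is necessary for this conclusion, since IHT finds the support in $O(\log n)$ iterations when the range is polynomial. It remains open whether Hypothesis A can be removed for worst-case RIP matrices, and whether the reduction can be made polynomial in size.
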